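# Limits of the shortest path approach to vehicle routing with split pick-ups and several truck capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Epelman, White and Bozer solved the multiple-vehicle routing problem with split pick-ups as a shortest path problem, using an optimality-invariance property, and proposed extending the approach to more general problems. For $M$ suppliers with polynomially bounded supplies, their network has $2^{O(M\log M)}$ arcs. We determine how far the approach extends when trucks have a fixed number $d\ge2$ of capacities, such as weight and volume.

For supplies of at most $M^{d-1}$ truckloads each, the worst case requires $\Theta(M^d)$ distinct routes and $2^{\Theta(M^d)}$ invariance regions. A shortest path network or $(\min,+)$ recursion that remains correct under all admissible route restrictions, as theirs does, requires size $2^{\Theta(M^d)}$.

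For unrestricted supplies, every standard-form integer feasibility problem with $n$ variables reduces to an instance with $O(n^{1/d})$ suppliers. Up to factors polynomial in the input length, the routing problem can be decided in time $2^{o(M^d)}$ if and only if these integer programs can be decided in time $2^{o(n)}$. No complexity hypothesis is used. The constructions place all sites on a circle and use data with polynomially many digits.

*Keywords:* Vehicle routing; Split deliveries/pick-ups; Multiple capacities; Dynamic programming; Lower bounds

## 1. Introduction

A truck collecting parts for an assembly plant is full as soon as it reaches any one of its limits. Castings exhaust its payload, seat foam exhausts its volume, and a dispatcher can save trips by putting both on the same truck. We study the resulting planning problem, in which the dispatcher must

1. choose routes of least total cost from one depot to $M$ suppliers, and
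2. divide each supplier's goods among the trucks that stop there, so that no truck exceeds any of its $d$ capacities.

We call this problem the $d$-mVRPSP. The case $d=1$ is the multiple-vehicle routing problem with split pick-ups of Lee et al. (2006), who expressly allow supplies of more than one truckload. They showed that the optimal routes depend only on the rounded-up total supplies of the subsets of suppliers, a property they named *optimality invariance*. They also obtained a finite dynamic program (DP), which they solved by a shortest path search. They closed by proposing that invariance, and its use in algorithms, be extended to more general problems.

We show that the extension to several capacities is possible, and we determine its price up to constant factors in the exponent. Fix $d\ge2$, and let each supplier hold at most $M^{d-1}$ truckloads. The worst-case quantities then compare as follows.

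| | One capacity | $d$ capacities |
|---|---|---|
| Distinct routes needed in an optimal solution | $O(M)$ | $\Theta(M^d)$ |
| Invariance regions needed for fixed sites and goods | $2^{O(M\log M)}$ | $2^{\Theta(M^d)}$ |
| Size of a network or $(\min,+)$ recursion valid under all admissible route restrictions | $2^{O(M\log M)}$ | $2^{\Theta(M^d)}$ |

The main results are the lower bounds in the last column (Theorems 8 and 10). The network bound holds however the states are chosen. For other exact algorithms, and unrestricted supplies, we prove reductions in both directions between the $d$-mVRPSP and integer programming with $\Theta(M^d)$ variables (Theorem 11).

Dror and Trudeau (1990) showed that, with one capacity, some optimal solution has an acyclic pattern of splits. It therefore has at most $M-1$ routes with more than one stop. It is easy to see that acyclicity can fail with two capacities; our concern is the extent of the failure. Split deliveries with richer loading constraints have been treated computationally, for example by Ferreira et al. (2025). Without splitting, the usual recursion over subsets has size $O(3^M)$ for every $d$; see Mai (2026) for recent exact algorithms with one capacity.

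The closest lower bounds known to us concern indivisible items of few types. Goemans and Rothvoss (2020) gave a doubly exponential algorithm for such packing problems. Kowalik et al. (2023) and Jansen et al. (2025) gave matching reductions for integer cones and for bin packing, respectively. Those reductions exploit the integer points of a polytope, whereas the loads of a truck here form a continuous polytope with only $d$ capacity constraints. Their conclusions are stated under the Exponential Time Hypothesis. A refutation of that hypothesis has been announced (see the references of Dhar et al., 2026), and nothing below depends on its status.

Our construction uses $d$ groups of suppliers. The layout forces every truck to stop once in each group, so a solution is a $d$-dimensional table of route multiplicities. Small differences among the goods then allow $M$ supply amounts to prescribe a weighted sum along every line of that table.

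Section 2 states the problem, and Section 3 proves the upper bounds. Section 4 presents the construction. Section 5 applies it to invariance and DP formulations, and Section 6 to integer programming. Section 7 discusses the scope of the results.

## 2. Preliminaries and the problem statement

We write $[m]=\{1,\dots,m\}$. The all-ones vector is $e$, the $k$th unit vector is $e_k$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. The number $d$ is fixed, and asymptotic constants and polynomial degrees may depend on it.

We use the following fact twice. A non-zero integer polynomial whose coefficients are smaller in absolute value than a positive integer $B$ cannot vanish at $B$, since $B$ would divide its lowest non-zero coefficient.

Travel costs $c_{ij}\ge0$ satisfy the triangle inequality. A *route* is a non-empty set $r$ of suppliers, and $c(r)$ is the cost of a cheapest tour through $r$ and the depot. As in Lee et al. (2006), a set $R$ of permitted routes is *admissible* if it contains all one-stop routes and is closed under taking non-empty subsets.

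One unit of supplier $i$'s goods uses a fraction $u^i_l\ge0$ of capacity $l\in[d]$. We choose units so that $\|u^i\|=1$; thus one unit is one truckload. The possible loads of a truck, and of a truck on route $r$, are

$$
Q=\Big\{w\in\mathbb R^M_+:\ \sum_i w_iu^i\le e\Big\},\qquad Q(r)=\{w\in Q:\ w_i=0\text{ for }i\notin r\}.
$$

A collection of routes $r^1,r^2,\dots$, with repetitions allowed, is *feasible* for the supply vector $a\in\mathbb R^M_+$ if there are loads $w^j\in Q(r^j)$ summing to $a$. Let $z_R(a)$ be the least cost of a feasible collection of routes from $R$. When $R$ is not mentioned, all routes are permitted. An *invariance region* is a set of supply vectors for all of which one and the same collection is optimal.

For $d=1$, Lee et al. proved that supply vectors with the same *$n$-vector* $(\lceil\sum_{i\in J}a_i\rceil)_{\emptyset\ne J\subseteq[M]}$ form an invariance region. Keeping one $n$-vector per capacity does not extend this result.

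**Example 1.** Let $u^1=(1,\frac12)$ and $u^2=(\frac12,1)$, and let all three distances be 1. The supply vectors $(1.3,0.8)$ and $(1.3,0.9)$ both have $n$-vector $(2,1,2)$ by weight and $(1,1,2)$ by volume. Supplier 1 needs two visits, so the only candidate of cost at most 5 consists of the routes $\{1\}$ and $\{1,2\}$. It is feasible for the first vector. For the second, the two-stop truck would need a volume of at least $1.05$.

In the DP of Lee et al. (their Eq. (9)), a truck empties some suppliers and may fill up at one more. By induction, each remaining supply equals $\sum_{j\in J_i}a_j$ minus an integer, for pairwise disjoint sets $J_i\ni i$. There are therefore at most $(M+1)^M\prod_i(a_i+1)$ states, each with at most $(M+1)2^M$ actions. This gives $2^{O(M\log M)}$ arcs for polynomially bounded supplies.

Restricting the routes to $R$ only deletes arcs from their network. The next definition captures this feature in the standard model of tropical circuits (Jerrum and Snir, 1982; Jukna, 2015).

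**Definition 1.** Let $c_R(r)=c(r)$ for $r\in R$, and $c_R(r)=\infty$ otherwise. A *$(\min,+)$ recursion of size $S$* is a sequence of $S$ quantities, each of which is $0$, a route cost $c_R(r)$, or the sum or minimum of two earlier quantities. It *solves* an instance if its last quantity equals $z_R(a)$ for every admissible $R$.

The recursion may depend arbitrarily on the distances, goods and supplies. An acyclic shortest path network with $S$ arcs, each costing zero or a route cost, gives a recursion of size $O(S)$. The definition also covers DPs that add the values of two subproblems.

## 3. Properties of optimal collections of routes

Let $\mathcal V$ be the set of non-zero vertices of $Q$. Counting bases gives $\nu:=|\mathcal V|<\binom{M+d}{d}$.

A *pattern* is a possibly empty list $S_1,\dots,S_t$ of subsets of $\mathcal V\cup\{0\}$, each of size at least two, such that the vectors $(v,e_j)\in\mathbb R^{M+t}$, $v\in S_j$, are linearly independent. Then $2t\le\sum_j|S_j|\le M+t$, so $t\le M$ and $\sum_j|S_j|\le2M$. Hence there are at most $(\nu+2)^{3M}=2^{O(M\log M)}$ patterns. The route of $S_j$ is the union of the supports of its members. With each pattern we associate the system

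$$
\sum_{v\in\mathcal V}x_vv+\sum_{j=1}^t\sum_{v\in S_j}\lambda_{jv}v=a,\qquad \sum_{v\in S_j}\lambda_{jv}=1\quad(j\in[t]),\qquad x\in\mathbb Z_+^{\mathcal V},\quad\lambda\ge0. \tag{1}
$$

A solution gives a feasible collection, consisting of the routes of the pattern and $x_v$ copies of the support of each $v$. The converse is an instance of the Shapley–Folkman argument (Starr, 1969).

**Lemma 2.** *Every feasible collection can be reduced, by deleting stops and routes, to a collection given by a solution of (1) for some pattern.*

**Proof.** Each $Q(r^j)$ is a face of $Q$. Consider the linear system expressing $a$ as a sum, over the trucks $j$, of convex combinations of the vertices of $Q(r^j)$. Take a basic feasible solution. The columns of its positive variables are linearly independent, so the trucks using at least two vertices define a pattern. Let $x_v$ count the trucks using only $v$. Delete the stops outside the supports of the vertices used, and then delete the empty routes. □

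These deletions preserve membership in an admissible $R$ and do not increase the cost.

**Theorem 3.** *Fix the goods and a positive integer $F$, and let $K=\binom{\nu+F}{F}$. The following hold for supply vectors with $e^{\mathrm T}a\le F$.*

1. *Some optimal collection has at most $\nu+M$ distinct routes.*
2. *One list of $K\,2^{O(M\log M)}$ collections contains an optimal collection for every such $a$, all travel costs and every admissible $R$.*
3. *Each instance is solved by an acyclic shortest path network with $K\,2^{O(M\log M)}$ arcs.*

**Proof.** A non-zero vertex fills some capacity, so $e^{\mathrm T}v\ge1$. Hence $\sum_vx_vv\le a$ implies $\sum_vx_v\le F$, which leaves at most $K$ choices of $x$. Parts 1 and 2 now follow from Lemma 2.

For part 3, take as nodes a sink and the vectors $x\in\mathbb Z_+^{\mathcal V}$ with $\sum_vx_vv\le a$. The source is $x=0$. Join $x$ to $x+e_v$, when both are nodes, by an arc whose route is the support of $v$. For each $x$ and each pattern for which (1) has a solution $\lambda$, add a path from $x$ to the sink carrying the routes of the pattern. The empty pattern gives a zero-cost arc. Every source–sink path is a feasible collection, and by Lemma 2 an optimal one is present for every $R$. □

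For $d\ge2$ and $F=M^d$, we have $K\le2^{\nu+F}=2^{O(M^d)}$. For $d=1$ and polynomial $F$, we have $K=2^{O(M\log M)}$. This proves the upper bounds in the table of Section 1.

## 4. Instances with prescribed low-cost collections

From now on $d\ge2$. We construct an instance whose collections below a cost threshold correspond exactly to the solutions of a given table problem.

### 4.1. Weighted tables

A *line in direction $k$* of an array is the vector obtained by fixing every index except the $k$th. A *table problem* consists of vectors $p^1,\dots,p^d\in\mathbb Z^g$ and integer arrays $Y^0,\underline Y,\overline Y$ on $[g]^d$, with $\underline Y<\overline Y$ in every cell. A *solution* is an integer array $Y$ such that

- $\underline Y\le Y\le\overline Y$, and
- for each $k$, every line of $Y-Y^0$ in direction $k$ is orthogonal to $p^k$.

The array $Y^0$ need not satisfy the bounds.

Put $h=2g$ and $M=dh$. The suppliers are the pairs $(k,i)\in[d]\times[h]$, and those with first index $k$ form *group $k$*. A *transversal* route has exactly one stop in each group and is written $r\in[h]^d$. A collection of transversal routes is thus a non-negative integer array on $[h]^d$.

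Let $\bar r\in[g]^d$ be obtained by subtracting $g$ from each index of $r$ that exceeds $g$. Call $r$ even or odd according to the number of such indices. For any integer array $Y$, define

$$
X^Y(r)=\begin{cases}Y(\bar r)-\underline Y(\bar r),&r\text{ even},\\ \overline Y(\bar r)-Y(\bar r),&r\text{ odd}.\end{cases} \tag{2}
$$

Among the routes with a given $\bar r$, half are even, and this remains true when one index $r_k$ is fixed. Hence the entries of $X^Y$ sum to

$$
N=2^{d-1}\sum_{\rho\in[g]^d}\big(\overline Y(\rho)-\underline Y(\rho)\big),
$$

and those with $r_k=i$ sum to a positive integer $N_{k,i}$ independent of $Y$. Write $X^0=X^{Y^0}$ and $W=N+\|X^0\|_1$.

Let $P^k$ be the non-negative $(g+1)\times h$ matrix whose $j$th row is $e_j+e_{j+g}$ for $j\le g$. Its last row is the positive part of $p^k$ followed by the positive part of $-p^k$. Call an array $Z$ on $[h]^d$ *balanced* if, for each $k$, the matrix $P^k$ annihilates every line of $Z$ in direction $k$. In particular, every line of a balanced array sums to zero.

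**Lemma 4.** *The map $Y\mapsto X^Y$ is a bijection from the solutions of the table problem to the non-negative integer arrays $X$ for which $X-X^0$ is balanced.*

**Proof.** The first $g$ rows of the matrices $P^k$ say that $X-X^0$ changes sign whenever one index is shifted by $g$. This holds exactly when $X=X^Y$ for an integer array $Y$, which is then unique. The last rows give the orthogonality conditions on $Y-Y^0$. By (2), non-negativity gives the bounds on $Y$. □

### 4.2. The goods

Let $p_{\max}$ be the largest entry of the matrices $P^k$. Put $D=2M$ and $B=1+W(Mp_{\max})^{d-1}$, and define the polynomials

$$
q_{k,i}(\xi)=\xi^{\,iD^{k-1}},\qquad f_{k,i}(\xi)=\sum_{j=1}^{g+1}P^k_{ji}\,\xi^{(h+j)D^{k-1}}.
$$

Associate with supplier $(k,i)$ the vector $v^{k,i}\in\mathbb Z_+^d$ given by

$$
v^{k,i}_l=\begin{cases}0,&l=k,\\ f_{k,i}(B),&l\ne k\text{ and }d\in\{k,l\},\\ q_{k,i}(B),&\text{otherwise}.\end{cases} \tag{3}
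$$

Let $\Gamma$ be $d$ times the largest of these entries. The goods are

$$
u^{k,i}=e_k+\varepsilon v^{k,i},\qquad \varepsilon=\frac1{16dMW\Gamma^d}.
$$

Thus $\|u^{k,i}\|=1$, and the goods of group $k$ use mainly capacity $k$.

For a transversal route $r$, let $V_r$ be the $d\times d$ matrix whose $k$th column is $v^{k,r_k}$. For an integer array $Z$ and $s\ge0$, define the integer vector $\mu_s(Z)$ by

$$
\mu_s(Z)_{k,i}=\sum_{r:\,r_k=i}Z(r)\,(V_r^se)_k.
$$

Up to sign, these vectors will be the coefficients in an expansion of the total pick-ups in powers of $\varepsilon$.

**Lemma 5.** *An integer array $Z$ with $\|Z\|_1\le W$ is balanced if and only if $\mu_0(Z)=\dots=\mu_{d-1}(Z)=0$.*

**Proof.** Expanding the matrix power gives

$$
(V_r^se)_k=\sum_{k=k_0,k_1,\dots,k_s}\ \prod_{j=1}^s v^{k_j,r_{k_j}}_{k_{j-1}}, \tag{4}
$$

a sum over walks in the complete graph on $[d]$. By (3), a step entering $l$ contributes $f_{l,r_l}(B)$ if it enters or leaves $d$, and $q_{l,r_l}(B)$ otherwise. Call these $f$-steps and $q$-steps.

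Suppose that $Z$ is balanced and $s\le d-1$. If a walk misses an index $l$, its product does not depend on $r_l$. Summing over $r_l$ shows that the walk contributes zero to $\mu_s(Z)_{k,i}$. Otherwise the walk visits each index exactly once, so it has an $f$-step, entering some $l\ne k$. The factor $f_{l,r_l}(B)$ is the only one depending on $r_l$, and as a function of $r_l$ it is a combination of the rows of $P^l$. The contribution is again zero.

Conversely, suppose that $\mu_{d-1}(Z)=0$. Replacing $B$ by $\xi$ in (3) turns each component of $\mu_{d-1}(Z)$ into an integer polynomial. There are at most $d^{d-1}$ walks in (4), and the coefficients of each factor sum to at most $hp_{\max}$. The coefficients of the polynomial are therefore at most $W(Mp_{\max})^{d-1}<B$ in absolute value. Since it vanishes at $B$, it vanishes identically.

Fix a direction $l$, a row $j$ of $P^l$, and a line in direction $l$, specified by indices $i_m$ for $m\ne l$. Take $k=d$ if $l<d$, and $k=1$ if $l=d$. In the polynomial for component $(k,i_k)$, consider the coefficient of $\xi^E$, where

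$$
E=(h+j)D^{l-1}+\sum_{m\ne k,l}i_mD^{m-1}.
$$

A step entering $m$ adds to the $m$th base-$D$ digit of the exponent. The amount lies in $[1,h]$ for a $q$-step and in $[h+1,2h]$ for an $f$-step. No carries occur, because $2h(d-1)<D$.

A contributing walk must therefore enter each index other than $k$ exactly once, and its only $f$-step must enter $l$. For $l<d$, these are the walks through all indices that begin $d,l$. For $l=d$, they are the walks through all indices that begin at $1$ and end at $d$. There are $(d-2)!$ in either case.

The digits also force $r_m=i_m$ for $m\ne k,l$, while $r_k=i_k$ by the choice of component. The coefficient is thus

$$
(d-2)!\sum_{r\text{ on the line}}P^l_{j,r_l}Z(r).
$$

It is zero for every choice of direction, row and line, so $Z$ is balanced. □

### 4.3. The supplies

Put $\gamma=\varepsilon\Gamma\le1/(16dMW)$. The matrix $A_r=I+\varepsilon V_r$ converts a load on the transversal route $r$ into capacity usage. Since $\|\varepsilon V_r\|\le\gamma$, it is invertible with $\|A_r^{-1}\|\le2$. The load that fills all capacities is

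$$
w(r)=A_r^{-1}e=\sum_{s\ge0}(-\varepsilon)^sV_r^se.
$$

It is positive, because $\|w(r)-e\|\le2\gamma$. Define the linear map $\Phi$ by

$$
\Phi(Z)_{k,i}=\sum_{r:\,r_k=i}Z(r)w_k(r),\qquad\text{so that}\qquad\Phi(Z)=\sum_{s\ge0}(-\varepsilon)^s\mu_s(Z). \tag{5}
$$

If $\|Z\|_1\le W$, the terms of this series from index $s$ onward have total norm at most $2W\gamma^s$. The supply vector is

$$
a=\Phi(X^0)-\tau e,\qquad \tau=2W\gamma^d=\frac{\varepsilon^{d-1}}{8dM}.
$$

Since $\mu_0(X^0)_{k,i}=N_{k,i}$, we have

$$
|a_{k,i}-N_{k,i}|\le2W\gamma+\tau\le\frac1{4dM}. \tag{6}
$$

Thus all supplies are positive, and each group has total supply greater than $N-1$. A truck takes at most one unit from a group. Consequently, every feasible collection has at least $N$ routes meeting each group.

**Lemma 6.** *A collection $X$ of exactly $N$ transversal routes is feasible if and only if $X=X^Y$ for a solution $Y$ of the table problem.*

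**Proof.** Let $Z=X-X^0$, so that $\|Z\|_1\le W$. By Lemma 4, we must show that $X$ is feasible exactly when $Z$ is balanced.

If $Z$ is balanced, Lemma 5 and (5) give $\|\Phi(Z)\|\le\tau$. Hence $\Phi(X)\ge a$, and the loads $w(r)$ can be decreased to collect exactly $a$.

If $Z$ is not balanced, let $s\le d-1$ be the first index with $\mu_s(Z)\ne0$. Since this vector is integral,

$$
\|\Phi(Z)\|\ge\varepsilon^s-2W\gamma^{s+1}\ge\tfrac12\varepsilon^{d-1}=4dM\tau. \tag{7}
$$

Suppose nevertheless that $X$ is feasible, with loads $w^j\in\mathbb R^d_+$ on routes $r^j$. The total capacity usage is

$$
\sum_{k,i}a_{k,i}u^{k,i}=\sum_rX^0(r)A_rw(r)-\tau\sum_{k,i}u^{k,i}\ge(N-M\tau)e.
$$

The unused capacities $\sigma^j=e-A_{r^j}w^j$ are non-negative and sum to at most $M\tau e$. Hence $\sum_j\|\sigma^j\|\le dM\tau$. As $w(r^j)-w^j=A_{r^j}^{-1}\sigma^j$, it follows that $\|\Phi(X)-a\|\le2dM\tau$. Therefore $\|\Phi(Z)\|\le(2dM+1)\tau$, contradicting (7). □

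### 4.4. The layout

Take a circle of diameter 1, on which an arc of length $\phi$ has a chord of length $\sin\phi$. Put

$$
\alpha=\frac{\pi}{d+1},\qquad\eta=\frac1{8NM^5},\qquad\kappa=\eta(1-\cos\alpha),\qquad C^*=(d+1)N\sin\alpha.
$$

Place the depot at arc position $0$ and supplier $(k,i)$ at arc position $k\alpha+i\eta$. Travel costs are Euclidean distances. Since $d+1\le M$, we have $\sin\alpha\ge2/M$ and $2\eta/M^2\le\kappa\le\eta$.

**Theorem 7.** *In this instance, the collections $X^Y$ arising from solutions of the table problem are feasible and cost at most $C^*+\kappa/16$. Every other feasible collection costs at least $C^*+15\kappa/16$. The goods and supplies are rational and computable in polynomial time. The goods and layout depend on $Y^0$ only through $W$.*

**Proof.** Consider a route meeting every group. Its cost is the perimeter of the inscribed polygon formed by its stops and the depot. Let $s$ be the sum, over the groups, of the difference between the largest and smallest index visited. Then $s=0$ for a transversal route, and $s\ge1$ otherwise.

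The sides within groups span arcs of length at most $h\eta$ each and $s\eta$ in total. The other $d+1$ sides span arcs $\alpha+\delta_j$, where $|\delta_j|\le h\eta$ and $\sum_j\delta_j=-s\eta$. Taylor's theorem at $0$ and at $\alpha$ gives

$$
|c(r)-(d+1)\sin\alpha-s\kappa|\le\tfrac12(M+1)(h\eta)^2\le M^3\eta^2\le\frac{\kappa}{16N}. \tag{8}
$$

Together with Lemma 6, this proves the first assertion.

Now take any other feasible collection. If it has exactly $N$ routes, each meets every group. By Lemma 6, one of them is not transversal, and (8) gives a total cost of at least $C^*+15\kappa/16$.

Suppose instead that it has at least $N+1$ routes. A route meeting $t$ groups has at least $t+1$ legs that join different groups or end at the depot. Each such leg has length at least $\sin\alpha-h\eta$. Since every group is met by at least $N$ routes, the total cost is at least

$$
(dN+N+1)(\sin\alpha-h\eta)\ge C^*+\frac2M-2M^2N\eta>C^*+\kappa.
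$$

Finally, the entries in (3) have $O(D^d\log B)$ digits, and each $w(r)$ solves a $d\times d$ linear system. The remaining assertions follow from the definitions. □

We call a collection *cheap* if it costs at most $C^*+\kappa/2$. The cheap feasible collections are then exactly the $X^Y$.

## 5. Lower bounds for DP formulations

In this section $\underline Y=0$, $\overline Y=1$, and $Y^0$ is a 0–1 array. Each solution $Y$ gives a collection of $N=h^d/2$ distinct routes. Moreover, $W=2N$ and $N_{k,i}=h^{d-1}/2$, so every supply is at most $M^{d-1}$ by (6).

### 5.1. Optimality invariance

**Theorem 8.** *Let $d\ge2$ and $M=2dg$. There are goods and a layout on a circle for which $2^{g^d}$ supply vectors in $[0,M^{d-1}]^M$ have unique and pairwise different optimal collections. Each of these collections has $\frac12(M/d)^d$ distinct routes. In particular, covering this box requires at least $2^{(M/(2d))^d}$ invariance regions.*

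**Proof.** Take $p^k=(1,2,4,\dots,2^{g-1})$ for every $k$. A 0–1 line is determined by its weighted sum, so $Y^0$ is the only solution of the table problem. By Theorem 7, $X^0$ is the unique optimal collection. Now let $Y^0$ range over all 0–1 arrays. Since $W$ does not change, neither do the goods or the layout. □

Theorem 5 of Lee et al. (2006) orders the trucks so that each leaves goods behind at no more than one of its stops. In these instances, for $g\ge2$, every supply exceeds one truckload. Whichever truck goes first leaves goods behind at all $d$ stops.

### 5.2. The size of a shortest path network

Theorem 8 does not exclude a small network built for one supply vector. To exclude it, we need a single instance with many cheap collections that are far apart. The next lemma uses the greedy Gilbert–Varshamov construction and the usual distance argument for product codes.

**Lemma 9.** *There is $\delta=\delta(d)>0$, with $1/\delta$ an integer, such that the following holds for all large $g$. Some table problem with bounds $0$ and $1$, and with $Y^0$ a solution, has at least $2^{g^d/2}$ solutions, any two of which differ in more than $(\delta g)^d$ cells.*

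**Proof.** Choose $\delta$ with $(6/\delta)^\delta\le2^{1/(4d)}$. For $j=1,\dots,g$, let $p_j$ be the least positive integer that is not a signed sum of at most $\delta g$ earlier terms. The number of such sums, including zero, is at most

$$
\sum_{t\le\delta g}\binom gt2^t\le(6/\delta)^{\delta g}\le2^{g/(4d)}.
$$

Hence $p_j\le2^{g/(4d)}$. By construction, a non-zero vector in $\{0,\pm1\}^g$ orthogonal to $p$ has more than $\delta g$ non-zero entries. Use $p^k=p$ in every direction.

For large $g$, the weighted sum of a 0–1 line takes at most $g2^{g/(4d)}+1\le2^{g/(2d)}$ values. There are $dg^{d-1}$ lines, so at most $2^{g^d/2}$ lists of weighted line sums occur. Some list is therefore shared by at least $2^{g^d/2}$ of the $2^{g^d}$ arrays. Let $Y^0$ be one of them.

In the difference of two solutions, every non-zero line has more than $\delta g$ non-zero entries. Thus more than $\delta g$ of the layers obtained by fixing the last index are non-zero. Induction on the dimension gives more than $(\delta g)^d$ non-zero cells. □

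The counting step in the next proof adapts to trees the segment-exchange argument for code trellises of Lafourcade and Vardy (1995).

**Theorem 10.** *Fix $d\ge2$. For all large $M=2dg$, there is an instance on a circle, with supplies of at most $M^{d-1}$ truckloads each, for which every $(\min,+)$ recursion that solves it in the sense of Definition 1 has size $2^{\Omega(M^d)}$.*

**Proof.** Apply Theorem 7 to the table problem of Lemma 9, and consider a recursion of size $S$ that solves the instance.

A *derivation* is a tree obtained by unfolding the last quantity, keeping both operands of each sum and one operand of each minimum. Its nodes are labelled by quantities of the recursion, and the routes at its leaves form a collection. The value of the recursion is the least cost of a derivation whose routes all lie in $R$.

*Step 1: a cheap derivation whose routes have at most $d$ stops each yields some $X^Y$.* Let $R$ be the smallest admissible set containing its routes. Correctness of the recursion implies that there is a cheap feasible collection $X^{Y'}$ with routes in $R$. A route in $R$ with $d$ stops must be a route of the derivation. As $X^{Y'}$ repeats no route, the derived collection contains $X^{Y'}$ and is therefore feasible. Being cheap, it is some $X^Y$ by Theorem 7.

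*Step 2: every $X^Y$ has a derivation.* Let $R$ be the smallest admissible set containing the routes of $X^Y$. There is a cheap derivation with routes in $R$. By Step 1, it consists of $N$ distinct transversal routes. The only transversal routes in $R$ are the $N$ routes of $X^Y$, so it yields $X^Y$. Fix one such derivation for each solution $Y$.

*Step 3: cutting the derivations.* Put $s=\delta^dN/2$, which is at least 1 for large $g$. By Lemma 9 and (2), distinct solutions satisfy

$$
\|X^Y-X^{Y'}\|_1>2^d(\delta g)^d=4s. \tag{9}
$$

In each fixed derivation, repeatedly choose a lowest node with more than $s$ remaining route leaves below it, and remove its remaining subtree as a *piece*. Whatever is left at the end forms a last piece. Nodes have at most two children, so each piece has at most $2s$ route leaves. The number of pieces is at most

$$
\ell=N/s+1=2\delta^{-d}+1.
$$

The *type* of a piece consists of its root label and the multiset of root labels of the pieces attached directly below it.

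*Step 4: pieces of the same type contain the same routes.* Let $\Pi$ and $\Pi'$ have the same type, and suppose that the routes of $\Pi'$ cost no more than those of $\Pi$. In the derivation containing $\Pi$, replace $\Pi$ by a copy of $\Pi'$, and reattach the subtrees below it at the matching labels. The result is a cheap derivation whose routes have $d$ stops. By Step 1, it yields the collection of a solution. This collection is within distance $4s$ of the original one, so the two coincide by (9). Hence $\Pi$ and $\Pi'$ contain the same routes.

It follows that $X^Y$ is determined by the types of its pieces. These are determined by recording a root label and a parent piece for each of at most $\ell$ pieces. Therefore

$$
2^{g^d/2}\le(\ell S+1)^\ell.
$$

Since $\ell$ depends only on $d$, we obtain $S=2^{\Omega(M^d)}$. □

By Theorem 3, a shortest path network attains this bound up to a constant factor in the exponent.

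## 6. Equivalence with integer programming

We now consider arbitrary exact algorithms and remove the bound on the supplies. The *routing decision problem* has rational goods, supplies and travel costs, permits all routes, and asks whether the optimal cost is at most a given rational number. An *integer program with $n$ variables* asks whether $Gx=b$ has a solution $x\in\mathbb Z_+^n$, where $G$ and $b$ are integral. In both problems, $L$ is the binary input length.

De Loera and Onn (2006) showed that three-dimensional tables with prescribed line sums can represent all bounded integer programs. We need a representation with only $O(n)$ cells, however large the coefficients are. We obtain it by storing vectors as digits of integers, a standard device also used by Jansen et al. (2025).

**Theorem 11.** *Fix $d\ge2$.*

1. *An integer program with $n\ge2$ variables can be transformed in polynomial time into an equivalent routing decision problem with $M=2d(\lceil n^{1/d}\rceil+2)$ suppliers.*
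2. *A routing decision problem can be transformed in time $2^{O(M\log M)}L^{O(1)}$ into $2^{O(M\log M)}$ integer programs, each of length $L^{O(1)}$ and with at most $\binom{M+d}{d}+2M$ variables. Its answer is yes exactly when one of them is feasible.*

**Proof.** (1) Put $m=\lceil n^{1/d}\rceil$, and add unused variables so that $n=m^d$. Index the variables from $0$ to $n-1$. A feasible program has a solution in $[0,\Delta]^n$, where $\Delta$ is a positive integer computable in polynomial time (Papadimitriou, 1981).

Choose an integer $\theta$ exceeding $\|Gx-b\|$ throughout this box. Multiply the $i$th equation by $\theta^{i-1}$ and add the equations. By the fact about polynomials in Section 2, the resulting equation $\omega^{\mathrm T}x=\omega_*$ has the same integer solutions in the box. Put

$$
H=\Delta(1+\|\omega\|_1)+|\omega_*|,\qquad\beta=4H,\qquad E=\sum_{j=0}^{n-1}\omega_j\beta^{n-1-j}.
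$$

For integer $x$ in the box, expand the product $E\sum_jx_j\beta^j$ in powers of $\beta$. Each coefficient is at most $H$ in absolute value, so

$$
E\sum_jx_j\beta^j=y_-+(\omega^{\mathrm T}x)\beta^{n-1}+y_+\beta^n, \tag{10}
$$

with integers $y_-,y_+$ of absolute value less than $\beta^{n-1}/3$.

Define a table problem with $g=m+2$, $Y^0=0$, and

$$
p^1_i=E\beta^{i-1},\qquad p^k_i=\beta^{(i-1)m^{k-1}}\quad(k\ge2)\qquad\text{for }i\le m.
$$

For every $k$, let $p^k_{m+1}=\beta^n$ and $p^k_g=-1$. The line conditions say that the last entry of each line is the weighted sum of the others. Extending in one direction at a time shows that each integer array on $[m+1]^d$ has a unique extension satisfying them. Its corner entry is

$$
Y(g,\dots,g)=\sum_{\rho\in[m+1]^d}Y(\rho)\prod_kp^k_{\rho_k}.
$$

Identify cell $\rho\in[m]^d$ with $x_j$, where $j=\sum_k(\rho_k-1)m^{k-1}$. Its weight in this sum is $E\beta^j$. Every other weight is divisible by $\beta^n$, and cell $(m+1,1,\dots,1)$ has weight exactly $\beta^n$.

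Impose the bounds $[0,\Delta]$ on $[m]^d$, and require

$$
|Y(g,\dots,g)-\omega_*\beta^{n-1}|\le\beta^{n-1}/2. \tag{11}
$$

Bound every other cell in absolute value by $\beta^n\prod_k\|p^k\|_1$.

If the table problem has a solution, (10) and (11) imply $\omega^{\mathrm T}x\equiv\omega_*\pmod\beta$. Since $|\omega^{\mathrm T}x-\omega_*|\le H<\beta$, equality holds. Conversely, given a solution $x$ in the box, put $-y_+$ in cell $(m+1,1,\dots,1)$ and zero in the remaining cells of $[m+1]^d\setminus[m]^d$. The extension satisfies all the bounds.

Apply Theorem 7. To make the travel costs rational, put $\zeta=\kappa/(32(d+1)N)$ and replace each distance $c_{ij}$, $i\ne j$, symmetrically by a rational number in $[c_{ij}+\zeta,c_{ij}+2\zeta]$. This preserves the triangle inequality, decreases no cost, and adds at most $\kappa/16$ to the cost of $N$ transversal routes. A rational threshold in $[C^*+\kappa/4,C^*+\kappa/2]$ completes the transformation. Polynomially many digits suffice throughout.

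(2) Compute all route costs in time $2^ML^{O(1)}$ (Held and Karp, 1962), and enumerate the vertices and patterns of Section 3. By Lemma 2, the answer is yes exactly when some system (1) has a solution whose collection meets the cost threshold.

Fix a pattern and clear the denominators in (1). The columns of $\lambda$ are independent, so some choice of rows gives a non-singular square matrix on these columns. Let $\Delta'$ be the absolute value of its determinant. By Cramer's rule, $\Delta'\lambda$ is integral in every solution with integral $x$. We may therefore replace $\lambda$ by at most $2M$ non-negative integer variables. After its denominators are cleared, the cost inequality needs one integer slack variable. There are at most $\nu+2M+1$ variables in all, and the data have polynomial length. □

Reis and Rothvoss (2023) solve integer programs with $n$ variables in randomized time $(\log 2n)^{O(n)}L^{O(1)}$. A recent preprint (arXiv:2612.22721) gives deterministic time $2^{O(n)}L^{O(1)}$. With the latter algorithm, part 2 decides the routing problem in time $2^{O(M^d)}L^{O(1)}$. Since $M\log M=o(M^d)$, the two parts also show exactly what lowering the order of this exponent would require.

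**Corollary 12.** *For each fixed $d\ge2$, the routing decision problem can be solved in time $2^{o(M^d)}L^{O(1)}$ if and only if integer programs with $n$ variables can be decided in time $2^{o(n)}L^{O(1)}$.*

## 7. Discussion and future research

For each fixed $d\ge2$, we have established two limits on extending the approach of Lee et al. (2006).

- For supplies of at most $M^{d-1}$ truckloads each, invariance regions and shortest path networks still exist. In the worst case, the number of regions and the size of a network valid under all admissible route restrictions are both $2^{\Theta(M^d)}$.
- For unrestricted supplies, the routing problem is equivalent, in the sense of Theorem 11, to integer programming with $\Theta(M^d)$ variables.

The lower bounds need both a second capacity and supplies of many truckloads. They give no new lower bound for $d=1$. If the total supply is $O(M)$ truckloads, Theorem 3 gives networks of size $2^{O(M\log M)}$ for every fixed $d$.

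Theorem 10 bounds the size of a network, and a guided search may examine only part of it for a particular set of permitted routes. For such searches, as for other algorithms, our conclusion is the relative one in Corollary 12.

The constructions also rely on precise data and small cost differences, so they do not rule out good approximations. It would be useful to know how much of the lower bound survives when weights and volumes have only $O(\log M)$ digits. A second question concerns the $n$-vector, which describes regions that are invariant for all layouts at once. Theorem 8 shows that an analogue for $d$ capacities must carry $\Omega(M^d)$ bits on the box considered there. We do not know whether that many suffice.
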